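\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{\mathbf E}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\En{\mathcal E}
\def\List{\mathcal L}
\def\OPT{\mathrm{OPT}}
\def\eps{\epsilon}

\begin{document}

\title{\Large\bf Multidimensional Scaling of Arbitrary Dissimilarities: \\
Approximation and Hardness at Large Aspect Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of Kamada-Kawai stress in a fixed dimension $k$, for dissimilarities that need not satisfy the triangle inequality. The known algorithms whose error vanishes with the minimal stress $\OPT$ have running times superpolynomial in the aspect ratio $\Delta$. For each $\eps>0$, we give an algorithm that runs in time polynomial in the length of its input, and so in $\log\Delta$. It attains stress $O(\sqrt{\OPT})+\eps$ in $\R^k$ and stress $O(\OPT)+\eps$ in $\R^{k+1}$. If $k=1$, then the latter guarantee needs no extra dimension. If $k\geq2$, then it does: for every constant $C$ there is an $\eps>0$ for which attaining $C\cdot\OPT+\eps$ in $\R^k$ is NP-hard. Under the Exponential Time Hypothesis, the same task requires time $\exp(\Delta^{2-o(1)})$. In particular, the exponential dependence on $\Delta$ in the known additive approximation scheme cannot be avoided.
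\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

Dissimilarity data record how unlike each other the members of a collection are. They may be judgments elicited from human subjects, alignment scores for sequences, or delays measured in a communication network. Such numbers resemble distances, but they often violate the triangle inequality and they may range over many orders of magnitude. Multidimensional scaling (MDS) represents the objects as points in a low-dimensional Euclidean space whose distances approximate the dissimilarities.

Since the work of Kruskal \cite{kruskal}, it has been customary to construct the points by minimizing a weighted sum of squared errors, called stress. The criterion of Kamada and Kawai \cite{kk} uses relative errors, so that small dissimilarities matter as much as large ones. It is usually minimized by local search, with no guarantee about the result. The guarantees that are available depend heavily on the {\em aspect ratio}\/ $\Delta$, the largest dissimilarity divided by the smallest.

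Let $\OPT\in[0,1]$ denote the minimal stress in a fixed dimension $k$. Randomly projecting a high-dimensional solution yields stress $\OPT+O(1/k)$ \cite{bfn}, which says little when $k$ is small. Demaine and collaborators \cite{demaine} proved that exact minimization is NP-hard, and attained $\OPT+\eps$ in time exponential in a power of $\Delta$. Bakshi and collaborators \cite{bakshi} asked for an approximation algorithm that remains efficient when $\Delta$ is large. They gave a partial answer, attaining $\tilde O(\log\Delta)\,\OPT^{\Omega(1/k)}+\eps$ in time quasipolynomial in $\Delta$. Both algorithms accept arbitrary dissimilarities, and neither is polynomial in the length of its input. Polynomial-time schemes have since been found for two other criteria, viz., unweighted stress (with additive error) \cite{abh} and the number of violated distances \cite{fan}. Under those criteria all pairs have the same weight. Under relative error, a few very small dissimilarities can constrain the entire configuration.

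Two questions remain. Can one obtain, in polynomial time, a guarantee that vanishes with $\OPT$ and does not involve $\Delta$? And can that guarantee be $\OPT+\eps$, or at least $O(\OPT)+\eps$? We answer the first affirmatively, attaining $O(\sqrt{\OPT})+\eps$ in every fixed dimension. We answer the second negatively for every $k\geq2$, unless $\mathrm P=\mathrm{NP}$. The obstruction is topological, and it is fragile: we do attain $O(\OPT)+\eps$ if $k=1$, or if the algorithm may use one more dimension than the configuration with which it competes.

Section~\ref{stress} fixes notation and Section~\ref{alg} describes the algorithm. We analyze it in Section~\ref{approx}, which ends with Theorem~\ref{thm:alg}. The lower bounds occupy Section~\ref{hard}, which ends with Theorem~\ref{thm:hard} and does not depend on Sections \ref{alg} and \ref{approx}. Section~\ref{discuss} identifies what is left unresolved.

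\section{Kamada-Kawai Stress}
\label{stress}

We are given $n\geq2$ objects and rational dissimilarities $\delta_{ij}=\delta_{ji}>0$, $i\neq j$. Nothing else is assumed about them. A {\em configuration}\/ in $\R^k$ is an $n$-tuple $x=(x_1,\ldots,x_n)$ of points in $\R^k$.
\begin{defn}[Kamada-Kawai stress]
Let $t_{ij}(x)=\|x_i-x_j\|/\delta_{ij}$. The stress of $x$ is
\[
\sigma(x)=\frac1{n^2}\sum_{i\neq j}\left[1-t_{ij}(x)\right]^2,
\]
and $\OPT_k$ is its minimum over configurations in $\R^k$.
\end{defn}
The configuration whose points all coincide shows that $\OPT_k<1$. Rescaling the dissimilarities does not change $\OPT_k$, so in Sections \ref{alg} and \ref{approx} we suppose that $\min\delta_{ij}=1$ and $\max\delta_{ij}=\Delta$. We write points of $\R^{k+1}$ as $z=(p,h)$ and identify $\R^k$ with $\{h=0\}$. The notation $A\lesssim B$ means that $A\leq cB$ for an absolute constant $c$.

We will compare distances through their ratios.
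\begin{defn}[ratio discrepancy]
For $\alpha,\beta\geq0$, let $\rho(\alpha,\beta)=|\alpha-\beta|/\max(\alpha,\beta)$, with $\rho(0,0)=0$. For a probability measure $\nu$ on $\R^k$ and $z,z'\in\R^{k+1}$, let
\[
\Theta_\nu(z,z')=\left[\int\rho\left(\|z-v\|,\|z'-v\|\right)^2\nu(dv)\right]^{1/2}.
\]
\end{defn}
For positive arguments, $\rho=1-\exp(-|\log\alpha-\log\beta|)$. Hence $\rho$ is a metric, $\Theta_\nu$ is a pseudometric, and both are bounded by $1$. We will make repeated use of the elementary inequalities
\begin{gather}
\rho(t,1)^2\leq(1-t)^2\leq\rho(t,1)^2+(t-1)_+^2, \label{eq:split}\\
\rho(\alpha,\beta)\max(\alpha,\beta)^2\leq|\alpha^2-\beta^2|\leq2\rho(\alpha,\beta)\max(\alpha,\beta)^2. \label{eq:squares}
\end{gather}
Inequality (\ref{eq:split}) divides stress into two parts. The first is bounded, so it can be estimated from a sample. The second is unbounded but convex, so it can be optimized directly.

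\section{Embedding with Landmarks}
\label{alg}

Fix a rational $\eps\in(0,1/2)$, and let $m=\lceil c_1k/\eps^2\rceil$ for a sufficiently large absolute constant $c_1$. Let $\Gamma$ consist of the vectors $2^lv$ with $v\in\Z^k$, $l\in\Z$,
\[
\|v\|_\infty\leq3mk/\eps,\qquad\mbox{and}\qquad\eps^2/(2mk^2)\leq2^l\leq(n+2)\Delta.
\]
Let $\List$ consist of the $m$-tuples $a=(a_1,\ldots,a_m)$ that are obtained by setting $a_1=0$, choosing a tree on $\{1,\ldots,m\}$, and choosing the difference along each edge of the tree from $\Gamma$. Because $(\log n)^m\leq m^mn$,
\begin{equation}
|\List|\leq(m|\Gamma|)^m\leq n\,(2+\log\Delta)^{\mathrm{poly}(k/\eps)}.
\label{eq:list}
\end{equation}

The algorithm has five steps.
\begin{enumerate}

\item Draw {\em landmarks}\/ $s_1,\ldots,s_m$ independently and uniformly from $\{1,\ldots,n\}$. Perform Steps 2--4 for each $a\in\List$.

\item Form the surrogate criterion
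\[
J_a(z)=\frac1{nm}\sum_{r=1}^m\sum_{i\neq s_r}\left[1-\frac{\|z_i-a_r\|}{\delta_{is_r}}\right]^2
+\frac1{n^2}\sum_{i\neq j}\left[t_{ij}(z)-1\right]_+^2.
\]

\item Find a configuration $z$ in the half-space $\R^k\times[0,\infty)$ that minimizes $J_a$ there to within $\eps$. If $k=1$, also find a configuration that minimizes $J_a$ in $\R$.

\item For each $\tau\in\{1,1/2,1/4,\ldots\}$ with $\tau\geq\eps$, map $z$ into $\R^k$ by the random folding map $\Phi$ of Section~\ref{fold}, constructed from $\tau$ and the empirical distribution of $a$.

\item In each of $\R^k$ and $\R^{k+1}$, return the configuration of least stress among those found and the one whose points all coincide.

\end{enumerate}
Appendix~A shows that Step 3 takes polynomial time.

Locating objects from their dissimilarities to landmarks is the strategy of landmark MDS \cite{lmds}, and enumerating the values of an optimal solution on a random sample is the strategy of \cite{akk}. Conditioning on the positions of a few points plays the same role in \cite{bakshi,abh}. The second sum in $J_a$ is a penalized form of the Lipschitz restrictions that Trosset and Priebe \cite{tp} impose on stress minimization; they too compare dissimilarities by ratios.

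\section{Approximation}
\label{approx}

Throughout this section, $\eta=\OPT_k+\eps$. The analysis has four parts.

\medskip
{\bf 1}. Some $a\in\List$ lists the exact landmark positions of a configuration of low stress, and these landmarks are representative of that configuration.

\medskip
{\bf 2}. Points that have nearly correct distances to that configuration also have nearly correct distances to each other. This is the main step.

\medskip
{\bf 3}. The extra coordinate can be folded into $\R^k$ without greatly disturbing the distances to the landmarks or greatly stretching any pair.

\medskip
{\bf 4}. These facts bound the two parts of stress in (\ref{eq:split}).

\subsection{Of the landmarks}

We use two standard results. By Kirszbraun's theorem \cite{kirszbraun}, a Lipschitz map from a subset of $\R^k$ to $\R^k$ extends to $\R^k$ with the same constant. By the uniform law of large numbers \cite[Section~8.3]{vershynin}, the expected maximal difference between empirical and true probabilities, over a class of Vapnik-Chervonenkis dimension $d$, is $\lesssim\sqrt{d/m}$.

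\begin{lemma}
With probability at least $4/5$, there exist $a\in\List$ and a configuration $x$ in $\R^k$, with $x_{s_r}=a_r$ for each $r$, such that
\begin{itemize}
\item[(a)] $\sigma(x)\lesssim\eta$ and $J_a(x)\lesssim\eta$; and
\item[(b)] $\Theta_\mu(z,z')^2\lesssim\Theta_\nu(z,z')^2+\eps$ for all $z,z'\in\R^{k+1}$, where $\mu$ and $\nu$ are the empirical distributions of $x$ and $a$.
\end{itemize}
\label{lm:land}
\end{lemma}

\subparagraph{Proof}
An optimal configuration has stress less than $1$, so each of its $t_{ij}$ is at most $n+1$. Round its points to $(\eps/k)\Z^k$, obtaining $x^0$. No $t_{ij}$ changes by more than $\eps$. Thus $\sigma(x^0)\lesssim\eta$, and the nonzero distances in $x^0$ lie in $[\eps/k,(n+2)\Delta]$. Let $b_r=x^0_{s_r}$, and let $\mu^0$ and $\nu^0$ be the empirical distributions of $x^0$ and $b$.

The first sum in $J_b(x^0)$ has expectation $\sigma(x^0)$, and the second is at most $\sigma(x^0)$. By Markov's inequality, $J_b(x^0)\lesssim\eta$ with probability at least $9/10$.

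For $\theta\in(0,1)$, the set of $v\in\R^k$ with $\rho(\|z-v\|,\|z'-v\|)>\theta$ is the disjoint union of
\[
\{\|z-v\|<(1-\theta)\|z'-v\|\}\quad\mbox{and}\quad\{\|z'-v\|<(1-\theta)\|z-v\|\}.
\]
Each is the positivity set of a linear combination of $1$, $\|v\|^2$, and the coordinates of $v$. Such sets have Vapnik-Chervonenkis dimension at most $k+2$, so with probability at least $9/10$ their $\mu^0$ and $\nu^0$ probabilities all agree to within $\eps$. Integrating against $2\theta\,d\theta$ then gives
\begin{equation}
\Theta_{\mu^0}(z,z')^2\leq\Theta_{\nu^0}(z,z')^2+2\eps\quad\mbox{for all }z,z'.
\label{eq:vc}
\end{equation}

Now take a minimum spanning tree of $b_1,\ldots,b_m$. Round each edge vector of length $\ell>0$ to $2^l\Z^k$, where $\eps\ell/(2mk)<2^l\leq\eps\ell/(mk)$, and leave the zero vectors alone. The rounded vectors lie in $\Gamma$ and define an $a\in\List$, and each rounding error is at most $\eps\ell/m$. No edge on the tree path from $b_r$ to $b_{r'}$ is longer than $\|b_r-b_{r'}\|$. Therefore $b_r\mapsto a_r-b_r$ is well-defined and $\eps$-Lipschitz. Extend it to an $\eps$-Lipschitz $g:\R^k\to\R^k$, and set $\phi(p,h)=(p+g(p),h)$. By the contraction principle, $\phi$ is a bijection of $\R^{k+1}$. It multiplies each distance by a factor in $[1-\eps,1+\eps]$.

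Let $x_i=\phi(x^0_i)$. Then $|1-t_{ij}(x)|\leq(1+\eps)|1-t_{ij}(x^0)|+\eps$, which gives (a). Also $|\Theta_\mu(\phi z,\phi z')-\Theta_{\mu^0}(z,z')|\leq2\eps$, and likewise for $\nu$ and $\nu^0$. As $\phi$ is onto, (b) follows from (\ref{eq:vc}).
\hfill$\Box$

\subparagraph{Remark}
If $n<1/\eps$, then we replace the algorithm with a simpler one. Let the landmarks run through all of the objects. The construction above shows that some $a\in\List$ is then itself a configuration in $\R^k$ with stress $\lesssim\eta$, and we return the best one. We henceforth assume that $1/n\leq\eps$.

\subsection{Of the interpoint distances}

A small value of $\Theta_\mu(z_i,x_i)$ does not imply that $z_i$ is near $x_i$. If most of the configuration lies on a hyperplane, for example, then $z_i$ may be the reflection of $x_i$. Perturbation bounds for trilateration \cite{ajp} accordingly depend on the width of the landmark set. The next lemma needs no such condition, because it bounds errors in distance rather than errors in position.

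\begin{defn}[crowded pair]
Two points $z=(p,h)$ and $z'=(p',h')$ with $h,h'\geq0$ are crowded if $\|z-z'\|<\max(h,h')/2$.
\end{defn}

\begin{lemma}
Let $x$ be a configuration in $\R^k$ with empirical distribution $\mu$, let $z$ be a configuration in $\R^k\times[0,\infty)$, and let $T=n^{-1}\sum_i\Theta_\mu(z_i,x_i)^2$. Then
\begin{itemize}
\item[(a)] $n^{-2}\sum_{i,j}\rho(\|z_i-z_j\|,\|x_i-x_j\|)^2\lesssim kT$; and
\item[(b)] the number of $(i,j)$ for which $z_i$ and $z_j$ are crowded is $\lesssim kTn^2$.
\end{itemize}
\label{lm:stable}
\end{lemma}

\subparagraph{Proof}
For all $i$ and $j$, equal or not, write
\begin{align*}
r_i&=\|z_i-x_i\|, & \rho_{ij}&=\rho(\|z_i-x_j\|,\|x_i-x_j\|),\\
D_{ij}&=\|x_i-x_j\|^2+r_i^2+r_j^2, & e_{ij}&=\|z_i-x_j\|^2-\|x_i-x_j\|^2.
\end{align*}
Then $\sum\rho_{ij}^2=Tn^2$. Both squares in $e_{ij}$ are at most $2D_{ij}$, so (\ref{eq:squares}) gives $|e_{ij}|\leq4\rho_{ij}D_{ij}$. Let $\gamma_{ij}=r_ir_j/D_{ij}$, with $\gamma_{ij}=0$ if $r_ir_j=0$. We claim that
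\begin{equation}
\sum_{i,j}\gamma_{ij}^2\leq16(k+1)Tn^2.
\label{eq:key}
\end{equation}

For fixed $i$, $e_{ij}$ is an affine function of $x_j\in\R^k$. Hence, for any weights $w_i\geq0$, the matrix $[\sqrt{w_iw_j}\,e_{ij}]$ has rank at most $k+1$. Its trace is $\sum w_ir_i^2$. The squared trace of a matrix is at most its rank times its squared Frobenius norm, so
\begin{equation}
\sum_{i,j}w_iw_j\,r_i^2r_j^2\leq(k+1)\sum_{i,j}w_iw_j\,e_{ij}^2.
\label{eq:rank}
\end{equation}
We apply (\ref{eq:rank}) at every location and every scale. For $v\in\R^k$ and $s>0$, let $w_i(s,v)=\exp(-sr_i^2-2s\|x_i-v\|^2)$ if $r_i>0$, and let $w_i(s,v)=0$ otherwise. If $r_ir_j>0$, then
\[
\int_0^\infty\!\!\int_{\R^k}w_i(s,v)\,w_j(s,v)\left(\frac{4s}{\pi}\right)^{k/2}s\,dv\,ds
=\int_0^\infty s\,e^{-sD_{ij}}\,ds=\frac1{D_{ij}^2}.
\]
Integrating (\ref{eq:rank}) thus gives $\sum\gamma_{ij}^2\leq(k+1)\sum_{r_ir_j>0}e_{ij}^2/D_{ij}^2$, which implies (\ref{eq:key}).

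To prove (a), it now suffices to verify that
\begin{equation}
\rho(\|z_i-z_j\|,\|x_i-x_j\|)\lesssim\rho_{ij}+\rho_{ji}+\gamma_{ij}.
\label{eq:pair}
\end{equation}
This is immediate if $\rho_{ij}$ or $\rho_{ji}$ exceeds $1/2$. Otherwise $\|z_i-x_j\|$ and $\|z_j-x_i\|$ are at most $2\|x_i-x_j\|$, so $r_i,r_j\leq3\|x_i-x_j\|$ and $D_{ij}\leq19\|x_i-x_j\|^2$. If $x_i=x_j$, then the left side of (\ref{eq:pair}) vanishes. If not, then (\ref{eq:pair}) follows from (\ref{eq:squares}) and the identity
\[
\|z_i-z_j\|^2-\|x_i-x_j\|^2=e_{ij}+e_{ji}-2\langle z_i-x_i,z_j-x_j\rangle.
\]

To prove (b), suppose that $z_i$ and $z_j$ are crowded and that $r_i\geq r_j$. Their heights satisfy $\|z_i-z_j\|<\min(h_i,h_j)\leq r_j$. Hence $\|z_i-x_j\|\leq2r_j$, and $\|x_i-x_j\|$ differs from $r_i$ by at most $2r_j$. If $r_i\geq6r_j$, then $\rho_{ij}\geq1/2$. If $r_i<6r_j$, then $D_{ij}\leq101r_j^2$ and $\gamma_{ij}\geq1/101$. Each event occurs for $\lesssim kTn^2$ pairs.
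\hfill$\Box$

\subsection{Of the extra coordinate}
\label{fold}

Let $\nu$ be the empirical distribution of the landmark positions. If a point above $\R^k$ has nearly the same distances to the landmarks as a point in $\R^k$, then the landmarks that matter lie near a hyperplane of $\R^k$. We exploit this by rotating the point about that hyperplane until it meets $\R^k$.

Let $\lambda$ be a nonzero affine function on $\R^k$, with gradient $u$. For $z=(p,h)$ with $h>0$, set
\[
\|\lambda\|_z=\sqrt{\lambda(p)^2+h^2\|u\|^2}\qquad\mbox{and}\qquad
Q_z(\lambda)=\frac{h^4}{\|\lambda\|_z^2}\int\frac{\lambda(v)^2}{\|z-v\|^4}\,\nu(dv).
\]
Minimizing $Q_z$ is an eigenvalue problem of order $k+1$. Unless $\lambda$ is a negative constant, define the {\em fold}
\[
F_\lambda(z)=p+\frac{h^2u}{\lambda(p)+\|\lambda\|_z}.
\]
If $u=0$, then $F_\lambda(z)=p$. Otherwise we may scale $\lambda$ so that $\|u\|=1$, and $F_\lambda$ moves $p$ along $u$ until its signed distance from $\{\lambda=0\}$ is $\sqrt{\lambda(p)^2+h^2}$. In both cases $F_\lambda$ is $1$-Lipschitz.

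\begin{lemma}
Let $z_0=(p_0,h_0)$ with $h_0>0$, and let $\lambda$ minimize $Q_{z_0}$, its sign chosen so that $\lambda(p_0)\geq0$. If $z=(p,h)$ satisfies $\|p-p_0\|\leq h_0\leq h\leq2h_0$, then $\|F_\lambda(z)-p\|\leq4h$ and
\[
\Theta_\nu(F_\lambda(z),z)\lesssim\Theta_\nu(w,z)\quad\mbox{for every }w\in\R^k.
\]
\label{lm:local}
\end{lemma}

\subparagraph{Proof}
Let $N=\lambda(p)+\|\lambda\|_z$. Because $\lambda(p)\geq-h\|u\|$, we have $N\geq(1-1/\sqrt2)\|\lambda\|_z$, which gives the first claim. Because $N^2-2\lambda(p)N=h^2\|u\|^2$, every $v\in\R^k$ satisfies
\[
\|F_\lambda(z)-v\|^2-\|z-v\|^2=\frac{h^4\|u\|^2}{N^2}+\frac{2h^2[\lambda(p)-\lambda(v)]}{N}-h^2=-\frac{2h^2\lambda(v)}{N}.
\]
By (\ref{eq:squares}), $\Theta_\nu(F_\lambda(z),z)^2\lesssim Q_z(\lambda)$.

The distances $\|z-v\|$ and $\|z_0-v\|$ agree to within an absolute factor, as do the norms $\|\cdot\|_z$ and $\|\cdot\|_{z_0}$. Hence $Q_z(\lambda)\lesssim Q_{z_0}(\lambda)\leq Q_{z_0}(\lambda')\lesssim Q_z(\lambda')$ for every nonzero affine $\lambda'$.

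Take $\lambda'(v)=\|w-v\|^2-\|z-v\|^2$ and let $s=\|w-p\|$. Then $\lambda'(p)=s^2-h^2$ and the gradient of $\lambda'$ has norm $2s$, so $\|\lambda'\|_z=s^2+h^2$. Both $\|w-v\|$ and $\|z-v\|$ are at most $(1+s/h)\|z-v\|$. By (\ref{eq:squares}),
\[
|\lambda'(v)|\leq4\,\rho(\|w-v\|,\|z-v\|)\,\frac{s^2+h^2}{h^2}\,\|z-v\|^2,
\]
and therefore $Q_z(\lambda')\leq16\,\Theta_\nu(w,z)^2$.
\hfill$\Box$

\bigskip

Folds chosen at neighboring locations may point in opposite directions. We join them by means of a random partition, a device familiar from Lipschitz extension \cite{ln}. Draw $\beta_0\in[0,1)$ and $\beta\in[0,1)^k$ independently and uniformly. For each $h_0=2^{l+\beta_0}$, $l\in\Z$, and each $p_0\in(h_0/\sqrt k)(\beta+\Z^k)$, form the cell
\[
\left(p_0+[0,h_0/\sqrt k)^k\right)\times[h_0,2h_0),
\]
and assign to it the $\lambda$ of Lemma~\ref{lm:local}. The cells partition $\{h>0\}$. A point $z=(p,h)$ has $k+1$ {\em cell coordinates}, viz., $\log_2(h/h_0)$ and the entries of $\sqrt k(p-p_0)/h_0$. For fixed $z$, each is uniformly distributed on $[0,1)$. Let $\xi(z)$ be the least distance from a cell coordinate to $\{0,1\}$. For $\tau\in(0,1]$, define $\Phi(p,0)=p$ and
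\[
\Phi(z)=p+\min\{1,\xi(z)/\tau\}\left[F_\lambda(z)-p\right]\quad\mbox{if }h>0.
\]

\begin{lemma}
For all $z=(p,h)$ and $z'$ in $\R^k\times[0,\infty)$, and all $w\in\R^k$,
\begin{itemize}
\item[(a)] $\|\Phi(z)-p\|\leq4h$;
\item[(b)] $\E\,\Theta_\nu(\Phi(z),z)^2\lesssim\Theta_\nu(w,z)^2+k\tau$; and
\item[(c)] $\E\,\|\Phi(z)-\Phi(z')\|^2\lesssim(k^2/\tau)\|z-z'\|^2$.
\end{itemize}
\label{lm:global}
\end{lemma}

\subparagraph{Proof}
Parts (a) and (b) are trivial if $h=0$. If $h>0$, then $\xi(z)\leq\tau$ with probability at most $2(k+1)\tau$, and otherwise $\Phi(z)=F_\lambda(z)$. As $\Theta_\nu\leq1$, (a) and (b) follow from Lemma~\ref{lm:local}.

On the boundary of each cell, $\Phi(z)=p$. The cells are locally finite in $\{h>0\}$, so $\Phi$ is locally Lipschitz there, and by (a) it is continuous up to $\{h=0\}$. If $\xi(z)>\tau$, then its local Lipschitz constant at $z$ is at most $1$. In any case that constant is $\lesssim\sqrt k/\tau$, because the constant of $\xi$ is $\lesssim\sqrt k/h$ and $\|F_\lambda(z)-p\|\leq4h$. Its expected square is therefore $\lesssim k^2/\tau$. To obtain (c), integrate along the segment from $z$ to $z'$ and apply the Cauchy-Schwarz inequality. (On a segment contained in $\{h=0\}$, $\Phi$ is the identity.)
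\hfill$\Box$

\subsection{Of the minimal stress}

\begin{theorem}
There is an absolute constant $c$ and a randomized algorithm with the following properties. Given positive dissimilarities, $k\geq1$, and $\eps\in(0,1/2)$, it runs in time $(2+\log\Delta)^{\mathrm{poly}(k/\eps)}$ times a fixed polynomial in the length of the input. With probability at least $2/3$, it returns
\begin{itemize}
\item[(a)] a configuration in $\R^{k+1}$ with stress at most $ck\,\OPT_k+\eps$;
\item[(b)] if $k=1$, a configuration in $\R$ with stress at most $c\,\OPT_1+\eps$; and
\item[(c)] a configuration in $\R^k$ with stress at most $ck^{5/2}\sqrt{\OPT_k}+\eps$.
\end{itemize}
\label{thm:alg}
\end{theorem}

\subparagraph{Proof}
The running time follows from (\ref{eq:list}) and Appendix~A. We will show that the three stresses are $\lesssim k\eta$, $\lesssim\eta$, and $\lesssim k^{5/2}\sqrt\eta$. The theorem then follows by running the algorithm with a small multiple of $\eps^2/k^5$ in place of $\eps$.

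Suppose that the event in Lemma~\ref{lm:land} occurs, and take $a$, $x$, $\mu$, and $\nu$ from that lemma. Together with Lemma~\ref{lm:stable}(a) and the triangle inequality for $\rho$, it implies that every configuration $y$ in $\R^k\times[0,\infty)$ satisfies
\begin{equation}
\frac1{n^2}\sum_{i\neq j}\rho(t_{ij}(y),1)^2\lesssim k\eta+\frac kn\sum_i\Theta_\nu(y_i,x_i)^2.
\label{eq:transfer}
\end{equation}

Let $z$ be either of the configurations found in Step 3 for this $a$. Then $J_a(z)\leq J_a(x)+\eps\lesssim\eta$. For $i\neq s_r$, compare both $\|z_i-a_r\|$ and $\|x_i-a_r\|$ with $\delta_{is_r}$ and use (\ref{eq:split}). The terms with $i=s_r$ have total weight $1/n$, so
\begin{equation}
\frac1n\sum_i\Theta_\nu(z_i,x_i)^2\leq2J_a(z)+2J_a(x)+\frac1n\lesssim\eta.
\label{eq:profile}
\end{equation}
By (\ref{eq:split}), (\ref{eq:transfer}), and (\ref{eq:profile}), $\sigma(z)\lesssim k\eta+J_a(z)\lesssim k\eta$. This proves (a) and (b).

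For (c), let $y_i=\Phi(z_i)$. Lemma~\ref{lm:global}(b) with $w=x_i$, followed by (\ref{eq:profile}) and (\ref{eq:transfer}), gives
\[
\E\,\frac1{n^2}\sum_{i\neq j}\rho(t_{ij}(y),1)^2\lesssim k\eta+k^2\tau.
\]
If $z_i$ and $z_j$ are not crowded, then Lemma~\ref{lm:global}(a) gives $t_{ij}(y)\leq17\,t_{ij}(z)$. Treating $t_{ij}(z)\leq2$ and $t_{ij}(z)>2$ separately, we obtain
\[
|1-t_{ij}(y)|\leq34\,\rho(t_{ij}(y),1)+34\left[t_{ij}(z)-1\right]_+.
\]
If they are crowded, then Lemma~\ref{lm:global}(c) gives
\[
\E\left[1-t_{ij}(y)\right]^2\leq1+\E\,t_{ij}(y)^2\lesssim\frac{k^2}{\tau}\left(1+\left[t_{ij}(z)-1\right]_+^2\right).
\]
By (\ref{eq:profile}) and Lemmas \ref{lm:land}(b) and \ref{lm:stable}(b), the number of crowded pairs is $\lesssim k\eta n^2$. Summing over all pairs and using $J_a(z)\lesssim\eta$,
\[
\E\,\sigma(y)\lesssim k\eta+k^2\tau+k^3\eta/\tau.
\]
If $k\eta\leq1$, then Step 4 tries a $\tau$ within a factor of $2$ of $\sqrt{k\eta}$. For that $\tau$, Markov's inequality gives $\sigma(y)\lesssim k^{5/2}\sqrt\eta$ with probability at least $9/10$. If $k\eta>1$, then the configuration of coincident points satisfies the same bound. The probability of failure is at most $1/5+1/10<1/3$.
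\hfill$\Box$

\section{Hardness}
\label{hard}

If $k\geq2$, then prescribing the distances from a point to $k-1$ landmarks may confine it to a circle without saying where on the circle it lies. Small dissimilarities between such points act as springs, and a closed chain of springs has a winding number. We use winding numbers to encode integer linear equations. The equations are of the type used by Arora and collaborators \cite{abss} for the closest vector problem. Topological arguments were used for a different embedding criterion, worst-case distortion, in \cite{ms}.

A {\em label cover}\/ instance is a bipartite graph with edge set $E$, together with a map $\pi_e:\{1,\ldots,R\}\to\{1,\ldots,R\}$ for each edge. A labeling $\ell$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$.
\begin{theorem}[\cite{mr}]
For each $\theta>0$, there exist $R$ and a polynomial-time reduction from 3SAT formulas of size $N$ to label cover instances with $N^{1+o(1)}$ edges, with the following property. If the formula is satisfiable, then some labeling satisfies every edge. If it is not, then no labeling satisfies more than a fraction $\theta$ of the edges.
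\label{thm:mr}
\end{theorem}
The Exponential Time Hypothesis implies that 3SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{ipz}.

\subsection{Of mapping graphs to the circle}

Let $S^1$ be the unit circle in the complex plane. For a cyclic sequence $y=(y_j)$ in $S^1$, write
\[
H(y)=\sum_j|y_{j+1}-y_j|^2\qquad\mbox{and}\qquad
\mathrm{wind}(y)=\frac1{2\pi}\sum_j\arg(y_{j+1}/y_j),
\]
with arguments in $(-\pi,\pi]$. The winding number is an integer, and it is additive when sequences with a common base point are concatenated. Note that
\begin{equation}
|\arg(y_{j+1}/y_j)|\leq(\pi/2)\,|y_{j+1}-y_j|.
\label{eq:arc}
\end{equation}
The following lemma is a discrete form of the classical fact that a planar vortex has infinite energy \cite{bbh}.

\begin{lemma}
Let $\Lambda\geq1$ be an integer and let $L=\Lambda^2\,2^{2\Lambda^2+1}$. Suppose that $y^0,\ldots,y^L$ are cyclic sequences in $S^1$ of equal length, that $H(y^0),H(y^L)\leq\Lambda/L$, and that
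\[
\sum_{r=0}^LH(y^r)+\sum_{r=0}^{L-1}\|y^{r+1}-y^r\|^2\leq\Lambda.
\]
Then $\mathrm{wind}(y^0)=\mathrm{wind}(y^L)$.
\label{lm:wind}
\end{lemma}

\subparagraph{Proof}
The real bilinear form $A(y,y')=\frac14\sum_j\mathrm{Im}[\bar y_j(y'_{j+1}-y'_{j-1})]$ is symmetric, and $A(y,y)=\frac12\sum_j\sin\arg(y_{j+1}/y_j)$ for sequences in $S^1$. From $|\theta-\sin\theta|\leq|\theta|^3/6$ and (\ref{eq:arc}), we obtain $|A(y,y)-\pi\,\mathrm{wind}(y)|\leq H(y)^{3/2}/3$. Because $A(y,y)-A(y',y')=A(y-y',y+y')$,
\begin{equation}
\pi\left|\mathrm{wind}(y)-\mathrm{wind}(y')\right|\leq
\frac{H(y)^{1/2}+H(y')^{1/2}}{2}\,\|y-y'\|+\frac{H(y)^{3/2}+H(y')^{3/2}}{3}.
\label{eq:wind}
\end{equation}

For $s\in\{2,4,\ldots,2^{2\Lambda^2+1}\}$, say that $r$ is $s$-rough if $H(y^r)>1/(\Lambda s)$. Suppose that, for every such $s$, at least $s$ indices are $s$-rough. Rank the $H(y^r)$ in decreasing order. Those with ranks in $(s/2,s]$ sum to more than $1/(2\Lambda)$, so the total exceeds $(2\Lambda^2+1)/(2\Lambda)>\Lambda$, a contradiction.

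Hence there is an $s$ for which fewer than $s$ indices are $s$-rough. The indices $0$ and $L$ are not among them, because $\Lambda/L\leq1/(\Lambda s)$. Consecutive indices $r<r'$ that are not $s$-rough differ by at most $s$, so $\|y^r-y^{r'}\|^2\leq s\Lambda$. For these two sequences the right side of (\ref{eq:wind}) is at most $1+2/3<\pi$, and their winding numbers are equal.
\hfill$\Box$

\begin{defn}[circle problem]
An $(L,W)$-circle problem is a multigraph with $M$ edges $f=\{u,v\}$, $u\neq v$, of weights $w_f\in[0,W]$, where $L$ divides $M$. Its vertices include $L$ terminals, identified with the $L$th roots of unity, and no edge joins two terminals. The energy of a map $y$ from the vertices to a Euclidean space is
\[
\En(y)=\frac1M\sum_{f=\{u,v\}}w_f\|y_u-y_v\|^2.
\]
The value of the problem is the least energy of a map into $S^1$ that fixes the terminals.
\end{defn}

\begin{lemma}
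For each integer $K\geq160$, there exist $L$, $W$, and a polynomial-time reduction from 3SAT formulas of size $N$ to $(L,W)$-circle problems with $M=N^{1+o(1)}$. The value is at most $160$ if the formula is satisfiable, and it exceeds $K$ otherwise.
\label{lm:circle}
\end{lemma}

\subparagraph{Proof}
Apply Theorem~\ref{thm:mr} with $\theta=1/(3K^2)$. Let $\Lambda=2K[R(R+1)+2]$ and take $L$ from Lemma~\ref{lm:wind}. For each label cover vertex $v$ and label $b$, create a loop $\Omega_{v,b}$ of length $L$, consisting of the terminal $1$ and $L-1$ new vertices. Let $\Omega_*$ be the cyclic sequence of terminals, in counterclockwise order.

With each label cover edge $e=(u,v)$, associate the $R+1$ formal equations
\begin{equation}
\sum_{b':\,\pi_e(b')=b}\Omega_{u,b'}=\Omega_{v,b}\quad(b=1,\ldots,R),\qquad\qquad\sum_b\Omega_{v,b}=\Omega_*.
\label{eq:formal}
\end{equation}
For each equation, build a cylindrical grid with rows $0,\ldots,L$, each a cyclic sequence of length $RL$. Row $0$ is the concatenation of the loops on the left side and row $L$ is the loop on the right side, both padded with repetitions of the terminal $1$. The other rows consist of new vertices. The edges of the grid join corresponding entries of consecutive rows, and consecutive entries within rows $1,\ldots,L-1$.

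Given $y$, let $A_e$ be $L$ times the sum of squared edge lengths in the $2R$ loops at $u$ and $v$. Let $G_e$ be the sum of squared edge lengths in the $R+1$ grids of $e$. Set
\[
\En(y)=\frac1{|E|}\sum_{e\in E}\left[A_e+\frac{G_e}{R(R+1)}\right].
\]
Each $e$ contributes the same number of edges, a constant multiple of $L$, with constant weights. Thus $\En$ is the energy of an $(L,W)$-circle problem with $W$ constant and $M=O(|E|)$.

Suppose that $\ell$ satisfies every edge. Map each $\Omega_{v,\ell(v)}$ onto $\Omega_*$ and every other loop to $1$. Then $A_e\leq8\pi^2$. In each grid, either both boundary rows are constant, or both have angles that rise from $0$ to $2\pi$ in steps of at most $2\pi/L$. Interpolate these angles linearly across the rows. The grid has at most $2RL^2$ edges, each of length at most $2\pi/L$, so $G_e\leq8\pi^2R(R+1)$. The value is at most $16\pi^2<160$.

Conversely, suppose that a map into $S^1$ fixes the terminals and has energy at most $K$. For at least half of the edges $e=(u,v)$, we have $A_e\leq2K$ and $G_e\leq2KR(R+1)$. Consider such an edge. Each boundary row of its grids has $H\leq2K/L$, so Lemma~\ref{lm:wind} applies, and the winding numbers of the loops satisfy (\ref{eq:formal}). Call a label {\em active}\/ at a vertex if its loop has nonzero winding number. The last equation shows that some $b$ is active at $v$. The equation for $b$ then shows that some $b'$ with $\pi_e(b')=b$ is active at $u$.

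By (\ref{eq:arc}) and the Cauchy-Schwarz inequality, each active label contributes at least $16$ to $A_e$. Hence at most $K$ labels are active at each of $u$ and $v$. Give every vertex a random active label, if it has one. The expected fraction of satisfied edges is at least $1/(2K^2)>\theta$, so the formula is satisfiable.
\hfill$\Box$

\subsection{Of minimizing stress}

\begin{theorem}
For every $k\geq2$ and $C\geq1$, there exists $\eps>0$ such that it is NP-hard to find a configuration in $\R^k$ with stress at most $C\cdot\OPT_k+\eps$, even if $\Delta=O(\sqrt n)$. Under the Exponential Time Hypothesis, no algorithm does so in time $\exp(O(\Delta^{\alpha}))$ times a polynomial in the length of the input, for any $\alpha<2$.
\label{thm:hard}
\end{theorem}

\subparagraph{Proof}
Let $K'=\lceil4000C\rceil$ and take the circle problem given by Lemma~\ref{lm:circle} with $K=2K'+25$. Discard any isolated nonterminal vertices. Let $B$ be a sufficiently large integer, depending only on $k$, $K$, $L$, and $W$. Let $e_1,\ldots,e_k$ be the standard basis, and regard $S^1$ as the unit circle in the span of $e_1$ and $e_2$.

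{\em Construction.} The objects form three kinds of groups:
\begin{itemize}
\item $k-1$ {\em core}\/ groups of size $B^2M$, with centers $0,e_3,\ldots,e_k$;
\item for each terminal, a {\em rim}\/ group of size $BM/L$, centered at that terminal; and
\item for each nonterminal vertex $v$, a {\em free}\/ group of size $\deg(v)$.
\end{itemize}
Write $I_u$ for the group indexed by $u$, and $c_u$ for its center if it has one. There are at most $2M$ free objects, so $n\leq(k+2)B^2M$.

Give the core and rim objects distinct reference positions $\bar x_i$ within $1/B$ of their centers. Because $k\geq2$, a square lattice accomplishes this with all distances at least $1/(2B^2\sqrt M)$. Define the dissimilarities as follows:
\begin{itemize}
\item If neither $i$ nor $j$ is free, then $\delta_{ij}=\|\bar x_i-\bar x_j\|$.
\item If $i$ is free and $j$ lies in the core group $I_u$, then $\delta_{ij}=\sqrt{1+\|c_u\|^2}$.
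\item For the remaining pairs $i\in I_u$ and $j\in I_v$, which we call {\em springs},
\[
\delta_{ij}^{-2}=1+\kappa_{ij},\qquad\mbox{where}\qquad\kappa_{ij}=\frac{BM}{|I_u||I_v|}\sum_{f=\{u,v\}}w_f.
\]
\end{itemize}
There are at most $12BM^2$ springs, counted as ordered pairs. Each involves a free group, whose size is its degree, so $\kappa_{ij}\leq BMW$. Every dissimilarity is at most $4$. Hence $\Delta=O(\sqrt M)=O(\sqrt n)$.

Given a configuration $x$, choose a representative uniformly and independently from each group $I_u$, and let $Y_u$ be its position. Then
\begin{equation}
\sum_{\rm springs}\kappa_{ij}\|x_i-x_j\|^2=2BM^2\;\E\,\En(Y).
\label{eq:springs}
\end{equation}

{\em Satisfiable formulas.} Place the core and rim objects at their reference positions. Place the free groups according to a map of energy at most $160$. Pairs without a free object contribute nothing to $n^2\sigma$. Each pair of a free and a core object contributes at most $B^{-2}$, for a total of at most $4kM^2\leq4BM^2$. A spring contributes at most $1+t_{ij}^2\leq10+\kappa_{ij}\|x_i-x_j\|^2$. Finally, $\En(Y)\leq320+2W/B^2\leq322$. By (\ref{eq:springs}),
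\begin{equation}
n^2\,\OPT_k\leq(4+120+644)BM^2\leq800BM^2.
\label{eq:yes}
\end{equation}

{\em Unsatisfiable formulas.} We claim that
\begin{equation}
n^2\,\OPT_k>K'BM^2.
\label{eq:no}
\end{equation}
Suppose instead that $n^2\sigma(x)\leq K'BM^2$. In this part of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $B\to\infty$ and are uniform over $(L,W)$-circle problems.

Because $(1-t)^2\geq t^2/2-1$, identity (\ref{eq:springs}) gives $\E\,\En(Y)\leq K'+12$. Two core or rim groups are joined by at least $(BM/L)^2$ pairs, and their dissimilarities are within $2/B$ of the distance between the centers. A free group $I_v$ and a core group are joined by $\deg(v)B^2M$ pairs. Hence both
\[
\sum_{u,v\ {\rm not\ free}}\left(\|Y_u-Y_v\|-\|c_u-c_v\|\right)^2
\]
and
\[
\sum_{u\ {\rm core}}\ \sum_{v\ {\rm free}}\frac{\deg(v)}{M}\left(\|Y_v-Y_u\|-\sqrt{1+\|c_u\|^2}\right)^2
\]
have expectation $O(1/B)$. By Markov's inequality, we can fix representatives for which $\En(Y)\leq2K'+24$ and both sums are $O(1/B)$.

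A finite point set is determined up to isometry by its distances, and there are only $k-1+L$ centers. By compactness, we can therefore apply an isometry of $\R^k$ after which $\|Y_u-c_u\|=o(1)$ for every core and rim group.

Next, every $y\in\R^k$ satisfies
\begin{equation}
\mathrm{dist}(y,S^1)^2\leq C_k\left[(\|y\|-1)^2+\sum_{r=3}^k\left(\|y-e_r\|-\sqrt2\right)^2\right]
\label{eq:circle}
\end{equation}
for a constant $C_k$. If $\|y\|\geq2$, this holds because $\mathrm{dist}(y,S^1)\leq3(\|y\|-1)$. If $\|y\|<2$, then the identity $2\langle y,e_r\rangle=(\|y\|^2-1)-(\|y-e_r\|^2-2)$ bounds the last $k-2$ coordinates, and $\|y\|-1$ then bounds the radial error in the first two.

It follows from (\ref{eq:circle}) that $\sum_{v\ {\rm free}}(\deg(v)/M)\,\mathrm{dist}(Y_v,S^1)^2=o(1)$. Move each free $Y_v$ to a nearest point of $S^1$ and each rim $Y_v$ to its terminal. If $d_v$ is the distance moved, then $\sqrt{\En}$ changes by at most
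\[
\left[2W\sum_v\frac{\deg(v)}{M}\,d_v^2\right]^{1/2}=o(1).
\]
For large $B$, the value of the circle problem is thus at most $2K'+25=K$. This contradicts Lemma~\ref{lm:circle} and proves (\ref{eq:no}).

{\em Conclusion.} Let $\gamma=BM^2/n^2$ and $\eps=1/[(k+2)^2B^3]\leq\gamma$. Changing each dissimilarity by a factor in $[1-\zeta,1+\zeta]$, $\zeta\leq1/2$, changes $\sqrt\sigma$ by at most $2\zeta(1+\sqrt\sigma)$. We may therefore round the dissimilarities to rationals with $O(\log n)$ bits, losing at most a factor of $2$ in each of (\ref{eq:yes}) and (\ref{eq:no}). For a satisfiable formula, $C\cdot\OPT_k+\eps\leq1601C\gamma$. For an unsatisfiable formula, every configuration has stress greater than $2000C\gamma$. An algorithm with the stated guarantee distinguishes the two cases. Because $\Delta^2\leq N^{1+o(1)}$, the running time in the second assertion would decide 3SAT in time $2^{o(N)}$.
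\hfill$\Box$

\subparagraph{Remark}
The reduction is deterministic. It therefore excludes randomized algorithms as well, under the corresponding hypotheses for randomized computation.

\section{Discussion}
\label{discuss}

Theorems \ref{thm:alg} and \ref{thm:hard} separate two effects of a large aspect ratio. It does not prevent us from finding a configuration of small stress when one exists. Compared with \cite{bakshi}, Theorem~\ref{thm:alg} runs in polynomial time, removes the factor $\log\Delta$ from the guarantee, and has an exponent on $\OPT_k$ that does not deteriorate with $k$. If $k\geq2$, however, a large aspect ratio does prevent us from matching the optimum. The scheme in \cite{demaine} takes time exponential in a power of $\Delta$, and under the Exponential Time Hypothesis so must any other.

The two theorems also determine when $O(\OPT_k)+\eps$ is attainable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is attainable in $\R^{k'}$, $k'\geq k$, if and only if $k=1$ or $k'>k$. The hard instances suggest why. With one more dimension, the free objects are confined to a sphere instead of a circle, and every loop can be contracted. On the line, they would be confined to two points, and the springs would pose a minimum cut problem.

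Several matters are not settled here. For $k\geq2$, the best guarantee in $\R^k$ is worse than every constant multiple of $\OPT_k$ and no worse than $O(\sqrt{\OPT_k})$; we have not determined where it lies between these bounds. For $k=1$, we have not decided whether the constant in Theorem~\ref{thm:alg}(b) can be reduced to $1$. Our hard instances violate the triangle inequality, so Theorem~\ref{thm:hard} makes no assertion about metric inputs.

Finally, the enumeration of $\List$ is much too expensive for practical use. Steps 2--4 do not depend on how the landmark positions were obtained, and one could supply them by local search. It would be useful to know what can be guaranteed for that procedure.

\section*{Appendix A: Minimizing the Surrogate}

\begin{lemma}
In polynomial time, one can minimize $J_a$ to within $\eps$ over configurations in $\R^k\times[0,\infty)$.
\end{lemma}

\subparagraph{Proof}
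We use the semidefinite lifting of \cite{by}. Allow $z_i=(p_i,q_i)\in\R^k\times\R^n$. Let $P$ have rows $p_i^\top$, and let $G=[\langle z_i,z_j\rangle]$. The attainable $(P,G)$ form the convex set $G\succeq PP^\top$, and every squared distance in $J_a$ is affine in $(P,G)$. Moreover,
\begin{align*}
(1-\sqrt s)^2&=\min\{1+s-2r:\ r^2\leq s\},\\
(\sqrt s-1)_+^2&=\min\{b+s-2r:\ r^2\leq bs,\ 0\leq b\leq1\}.
\end{align*}
Minimizing $J_a$ is thus a strictly feasible semidefinite program. The inequality $J_a(z)\leq J_a(0)$ confines its solutions to a ball whose radius has polynomially many bits, so the ellipsoid method solves it to within $\eps$ \cite{gls}. Now replace each $(p_i,q_i)$ with $(p_i,\|q_i\|)$. Distances to the landmarks are unchanged and no interpoint distance increases, so $J_a$ does not increase.
\hfill$\Box$

\begin{lemma}
If $k=1$, then in polynomial time one can minimize $J_a$ exactly over configurations in $\R$.
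\end{lemma}

\subparagraph{Proof}
The argument follows \cite{topkis}; compare the minimum cut construction for discrete labels in \cite{ishikawa}. The landmarks divide $\R$ into consecutive closed intervals $T_0,\ldots,T_m$. For $\ell\in\{0,\ldots,m\}^n$, let
\[
f(\ell)=\min\{J_a(z):\ z_i\in T_{\ell_i}\mbox{ for all }i\}.
\]
On each interval, $|z_i-a_r|$ is affine in $z_i$. Hence $f(\ell)$ is the value of a convex quadratic program, and it can be computed exactly in polynomial time \cite{ktk}.

The function $J_a$ is a sum of univariate terms and convex functions of differences, so $J_a(z\wedge z')+J_a(z\vee z')\leq J_a(z)+J_a(z')$. If $z$ and $z'$ are feasible for $\ell$ and $\ell'$, then $z\wedge z'$ and $z\vee z'$ are feasible for $\ell\wedge\ell'$ and $\ell\vee\ell'$. Therefore $f$ is submodular. Identifying $\ell$ with $\{(i,r):1\leq r\leq\ell_i\}$ makes its domain a lattice of subsets of an $nm$-element set, on which a submodular function can be minimized in polynomial time \cite[Chapter~10]{gls}.
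\hfill$\Box$

\subparagraph{Remark}
Step 4 needs only finite precision. Minimizing $Q_{z_0}$ to within $\eps$ adds $O(\eps)$ to the bound in Lemma~\ref{lm:global}(b). The offsets $\beta_0$ and $\beta$ may be drawn from a grid of mesh $\tau$, because we used only that $\xi(z)\leq\tau$ has probability $\lesssim k\tau$. Computing the output points to within $\eps$ changes $\sqrt\sigma$ by at most $2\eps$.

\end{document}
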